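# The $\mathcal H_2$ Price of Finite Communication Speed in Dissipative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the $\mathcal H_2$ performance lost when measurements travel through a network at finite speed. The plant is defined on an arbitrary connected graph, with local sensors and actuators. Its state matrix is a contraction, and all states are equally disturbed and equally penalized. Messages travel $c>1$ times as fast as disturbances. If all states are measured with comparable accuracy, or all are actuated with comparable strength, then the optimal decentralized cost is at most a constant times $c/(c-1)$ times the centralized cost. The constant is independent of the graph, its size and the dynamics, and the dependence on $c$ is sharp. For any stabilizable and detectable placement of actuators and sensors, the ratio is $O\big((c/(c-1))^4\log^4(2+n)\big)$, where $n$ is the number of states. Both bounds fail at $c=1$, and both fail if the state matrix may have norm $1+\epsilon$.

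## 1 Introduction

A controller spread over a large network learns of distant disturbances only after a long delay. When messages are at least as fast as the plant, the best such controller can be computed. The computation does not say how good that controller will be, or how fast the network must be in order to compete with centralized control. This paper answers these questions for plants that do not generate energy.

### 1.1 Related Work

Delay-constrained synthesis is convex under quadratic invariance [1], which holds when communication keeps up with the plant [2]. Lamperski and Doyle [3], [4] solved the resulting output feedback $\mathcal H_2$ problem on strongly connected networks, using two Riccati equations and a quadratic program. In the chain example of [3], the decentralized norm exceeds the centralized norm by about one percent. Small losses have also been seen numerically on larger networks with communication twice as fast as the plant [5].

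### 1.2 Existing Bounds

The cost of delay has been characterized for identical agents [6] and studied for spatially invariant plants [7]. General near-optimality results rely on spatial decay of the centralized solution [8], [9]; see also [10]. In [9], the constants depend on uniform stabilizability and detectability margins and on the growth of the graph. These margins can vanish as a lightly damped network grows, particularly if its actuators are weak or scarce. Worst-case cost ratios were studied in [11] for a different restriction, namely limited knowledge of the model.

### 1.3 Contributions

This paper gives bounds on the ratio of decentralized to centralized cost that are uniform over graphs and over contractive dynamics. The state weight and the disturbance covariance are taken to be the identity.

With comparably accurate measurements of all states and arbitrary actuators, or in the dual situation, the worst-case ratio has exact order $c/(c-1)$. Thus the speed that makes the problem convex gives no bounded ratio, while every higher speed does.

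With arbitrary sensors and actuators, the ratio at any fixed $c>1$ is at most polylogarithmic in the number of states. It is bounded whenever the slowest time scale of the plant is comparable to the average one, in the sense defined in Section 3. Whether the logarithm is ever necessary is not settled here. The numerical constants are large and have not been optimized.

Several ingredients are known. The affine description of closed loops and the way control and estimation responses are combined come from system level synthesis [5], [12]. The frequency-wise least squares bound is classical [13], and its $\mathcal H_\infty$ version is used in [14]. Polynomial approximation is a standard source of locality [15]. Trading extra speed against missing information is familiar from scheduling [16], and sharing effort among time scales resembles the restart strategy of [17].

The new step uses contractivity. A disturbance can be left alone until the messages have overtaken it, and a local approximation of the noncausal response can then be applied. The proofs combine this operation across time scales.

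### 1.4 Overview

Section 2 states the problem. Section 3 bounds the centralized cost, and Section 4 proves the main results. Section 5 gives examples, two of which establish sharpness. Section 6 concludes.

## 2 Problem

This section fixes the notation, the class of plants and the delay constraint.

### 2.1 Preliminaries

For a matrix function $F$ on the unit circle, let
$$\|F\|_p^p=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Tr}\big(F^*F\big)^{p/2}\,d\theta ,$$
and let $\|F\|_\infty$ be the supremum of its spectral norm. These norms satisfy Hölder's inequality. A real rational matrix is *stable* if it is proper and has no poles in $|z|\ge1$. In that case $\|F\|_2$ is its $\mathcal H_2$ norm.

The conjugate $F^\sim(z)=F(1/z)^T$ equals $F^*$ on the circle. In the expansion $F=\sum_t z^{-t}F_t$ at infinity, the index $t$ is called the *lag*. The notation $\alpha\lesssim\beta$ means that $\alpha$ is at most a universal numerical constant times $\beta$.

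### 2.2 Formulation

Fix a finite connected graph with distance $\rho$. Each node holds some states, inputs and measurements; it may have no inputs or no measurements. The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),$$
with $x(t)\in\mathbb R^n$. Assume that

- $A_{ij}=0$ if $\rho(i,j)>1$, and $B$ and $C$ are block diagonal;
- $(A,B)$ is stabilizable and $(C,A)$ is detectable;
- $\|A\|\le1$.

The last assumption is what *dissipative* means in this paper. It allows lossless plants. The cost of an internally stabilizing controller $u=\mathcal Ky$ is the squared $\mathcal H_2$ norm of the map from $(w,v)$ to $(x,u)$.

Positive definite block diagonal input weights and measurement covariances can be absorbed into $B$ and $C$. The same is true of scalar multiples of the state weight and of the disturbance covariance. If these last two matrices have condition numbers $\kappa_1$ and $\kappa_2$, comparison with multiples of the identity shows that the ratio bounds below hold with an extra factor $\kappa_1\kappa_2$.

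Define
$$a=z^{-1}A,\quad D=I-a,\quad \Xi=\begin{bmatrix}D&-B\end{bmatrix},\quad \Gamma=\begin{bmatrix}D\\-C\end{bmatrix},\quad E_1=\begin{bmatrix}I\\0\end{bmatrix},\quad E_2=\begin{bmatrix}I&0\end{bmatrix},$$
so that $\Xi E_1=E_2\Gamma=D$. The *dual plant* $(A^T,C^T,B^T)$ satisfies the same assumptions, with $\Gamma^T$ in the role of $\Xi$.

### 2.3 Communication Delay Patterns

Fix a speed $c\in[1,\infty]$ and put $\sigma=1-1/c$. For real $s$, let $\mathcal A_s$ be the space of real rational matrices, partitioned by nodes, such that
$$(F_t)_{ij}=0\quad\text{whenever}\quad t<s+\rho(i,j)/c .$$
The delay constraint is $\mathcal K\in\mathcal A_1$. In other words, $u_i(t)$ may use $y_j$ up to time $t-1-\lceil\rho(i,j)/c\rceil$. A path of three nodes with $c=1$ gives the chain pattern of [3].

Let $J_c$ be the infimum of the cost under this constraint. Then $J_\infty$ is the centralized cost, and $J_\infty\le J_c$. For stable $A$, the method of [3] computes a controller that attains $J_c$.

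The index $s$ measures the time to spare. The spaces $\mathcal A_s$ decrease with $s$ and are closed under transposition. Constant block diagonal matrices lie in $\mathcal A_0$. The triangle inequality and the sparsity of $A$ give
$$\mathcal A_s\mathcal A_{s'}\subset\mathcal A_{s+s'},\qquad a\in\mathcal A_\sigma,\qquad a^\sim\in\mathcal A_{-2}. \tag{1}$$
If $F\in\mathcal A_0$ is strictly proper, then $(I-F)^{-1}=\sum_kF^k\in\mathcal A_0$.

The next lemma is a form of the parametrization in [12]. It does not use $\|A\|\le1$.

**Lemma 1.** *The cost $J_c$ is the infimum of $\|Z\|_2^2$ over stable $2\times2$ block matrices $Z$ satisfying*
$$\Xi Z=E_2,\qquad Z\Gamma=E_1,\qquad Z_{22}\in\mathcal A_2. \tag{2}$$

*Proof.* The two equations are equivalent to
$$Z_{11}=D^{-1}+D^{-1}BZ_{22}CD^{-1},\qquad Z_{12}=D^{-1}BZ_{22},\qquad Z_{21}=Z_{22}CD^{-1}. \tag{3}$$
Let $P_{22}=z^{-1}CD^{-1}B\in\mathcal A_1$. The maps $Q=\mathcal K(I-P_{22}\mathcal K)^{-1}$ and $\mathcal K=Q(I+P_{22}Q)^{-1}$ are mutually inverse bijections of $\mathcal A_1$. Given $\mathcal K$, set $Z_{22}=z^{-1}Q$ and define the other blocks by (3). The closed loop is then
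$$\begin{bmatrix}z^{-1}Z_{11}&Z_{12}\\Z_{21}&zZ_{22}\end{bmatrix}.$$
It is stable exactly when $Z$ is, and it has the same norm. An input disturbance $d$ can be represented as $w=Bd$. Since the plant is stabilizable and detectable, stability of this closed loop is therefore equivalent to internal stability. ∎

## 3 Centralized Cost

This section introduces the quantity with which all costs will be compared. Let
$$H_B=DD^\sim+BB^T,\qquad H_C=D^\sim D+C^TC .$$
Both matrices are positive definite on the circle, by the Hautus test. Define
$$\Lambda_B=\|H_B^{-1}\|_1,\qquad \Lambda_C=\|H_C^{-1}\|_1,\qquad \Lambda=n+\Lambda_B+\Lambda_C .$$
Let $X$ and $Y$ be the stabilizing solutions of
$$X=I+A^TXA-A^TXB(I+B^TXB)^{-1}B^TXA,$$
$$Y=I+AYA^T-AYC^T(I+CYC^T)^{-1}CYA^T .$$

**Theorem 1.** *The centralized cost satisfies $\Lambda/3\le J_\infty\le2(\operatorname{Tr}X+\operatorname{Tr}Y)$.*

*Proof.* At each frequency, the first block column of $Z$ is a right inverse of $\Xi$. Its squared Frobenius norm is thus at least $\operatorname{Tr}H_B^{-1}$. Hence $J_\infty\ge\Lambda_B$, and dually $J_\infty\ge\Lambda_C$. The lag zero coefficient of $Z_{11}$ is $I$, so $J_\infty\ge n$.

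For the upper bound, let $\beta(U,V)=\operatorname{Tr}\big(U(AVA^T-V)\big)$. The Kalman predictor has error covariance $Y$ and is driven by white noise of covariance $I+AYA^T-Y$. The classical separation theorem gives
$$J_\infty=\operatorname{Tr}X+\operatorname{Tr}Y+\beta(X,Y).$$
Split $X-Y=\Delta_+-\Delta_-$ into its positive and negative parts, and put $U=X+\Delta_-=Y+\Delta_+$. By the Cauchy–Schwarz inequality and $\|A\|\le1$,
$$0\ge\beta(U,U)=\beta(X,Y)+\beta(X,\Delta_+)+\beta(\Delta_-,Y)+\beta(\Delta_-,\Delta_+).$$
The Riccati equations imply $A^TXA-X\succeq-I$ and $AYA^T-Y\succeq-I$. So the second and third terms are at least $-\operatorname{Tr}\Delta_+$ and $-\operatorname{Tr}\Delta_-$, respectively. The last term is nonnegative because $\Delta_-\Delta_+=0$. It follows that $\beta(X,Y)\le\operatorname{Tr}|X-Y|\le\operatorname{Tr}X+\operatorname{Tr}Y$. ∎

The number $\Lambda/n$ can be read as the average lifetime of a disturbance. Define the slowest time scale, and its ratio to the average, by
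$$T_*=\max\big(1,\|H_B^{-1}\|_\infty,\|H_C^{-1}\|_\infty\big)^{1/2},\qquad \chi=\frac{T_*}{\Lambda/n}.$$
However poorly conditioned the plant may be,
$$\chi\le5n. \tag{4}$$
To see this, note that the least singular value of $\Xi(e^{i\theta})$ is $1$-Lipschitz in $\theta$. If its minimum is $\mu\le1$, then
$$\Lambda_B\ge\frac1\pi\int_0^\pi\frac{d\theta}{(\mu+\theta)^2}=\frac1{\mu(\mu+\pi)}\ge\frac1{5\mu}.$$
The same argument applies to $\Gamma$, so $T_*\le5\Lambda$.

## 4 Decentralized Cost

This section contains the main results. The assumptions of Section 2.2 are in force, and $c>1$, so that $\sigma^{-1}=c/(c-1)$.

**Theorem 2.** *Suppose that $C^TC$ or $BB^T$ is invertible, with condition number at most $\kappa$. Then*
$$J_c\lesssim(\sigma^{-1}+\kappa)\,\Lambda\lesssim(\sigma^{-1}+\kappa)\,J_\infty .$$

**Theorem 3.** *With no further assumption on $B$ and $C$,*
$$J_c\lesssim\sigma^{-4}\log^4(2+\chi)\,\Lambda\lesssim\sigma^{-4}\log^4(2+n)\,J_\infty .$$
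*For the centralized cost no logarithm is needed: $J_\infty\lesssim\Lambda$.*

A *control response* is a stable $\Phi\in\mathcal A_0$ with $\Xi\Phi=I$ whose lower block lies in $\mathcal A_2$. An *estimation response* is a stable $\Theta\in\mathcal A_0$ with $\Theta\Gamma=I$. Transposing a control response of the dual plant gives an estimation response.

Three lemmas are needed. The first removes large gains, and the other two construct responses.

**Lemma 2.** *Replace $B$ and $C$ by the contractions*
$$\hat B=B(I+B^TB)^{-1/2},\qquad \hat C=(I+CC^T)^{-1/2}C,$$
*and mark the quantities of the new plant with hats. Then $J_c\le\hat J_c$, $\Lambda\le\hat\Lambda\le9\Lambda$ and $\hat\chi\le4\chi$. The hypothesis of Theorem 2 is preserved.*

**Lemma 3.** *If $\|B\|\le1$, there is a control response with $\|\Phi\|_2^2\lesssim\sigma^{-1}\Lambda_B$.*

For the third lemma, put $T_0=\lceil\Lambda/n\rceil$, so that $nT_0\le2\Lambda$. On the circle, define the weights
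$$M_B=(T_0^2I+H_B^{-1})^{1/4},\qquad M_C=(T_0^2I+H_C^{-1})^{1/4}.$$

**Lemma 4.** *If $\|B\|\le1$, there is a control response with*
$$\|\Phi M_B^{-1}\|_4\lesssim\sigma^{-1}\log(2+\chi)\,\Lambda^{1/4}.$$

**Remark.** The lower bounds $\Lambda_B$ and $\Lambda_C$ in Theorem 1 do not use causality. If $\|B\|\le1$, then also $\Lambda_B\ge n/5$. In that case, the ratio bounds remain valid when $J_\infty$ is replaced by the cost of the best noncausal linear time-invariant controller.

### 4.1 From the Lemmas to the Theorems

The comparisons of $\Lambda$ with $J_\infty$ in the two displayed bounds follow from Theorem 1 and (4). It remains to prove the upper bounds in terms of $\Lambda$. By Lemma 2, it can be assumed that $\|B\|,\|C\|\le1$.

Let $\Phi$ and $\Theta$ be control and estimation responses. Let $f$ and $g$ be polynomials in $a$ with $f+Dg=I$, and set
$$Z=E_1gE_2+\Phi fE_2+E_1f\Theta-\Phi Df\Theta . \tag{5}$$
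Multiplying out gives $\Xi Z=E_2$ and $Z\Gamma=E_1$. Only the last term contributes to $Z_{22}$, so $Z_{22}\in\mathcal A_2$. By Lemma 1, $J_c\le\|Z\|_2^2$.

*Proof of Theorem 2.* Transposition of (2) shows that the dual plant has the same cost $J_c$. So assume that $\gamma^2I\preceq C^TC\preceq\kappa\gamma^2I$ for some $\gamma>0$. Then
$$\Theta=(D+\gamma I)^{-1}\begin{bmatrix}I&-\gamma(C^TC)^{-1}C^T\end{bmatrix}$$
is an estimation response, and its constant right factor has norm at most $\sqrt2$. Since $D+D^*\succeq0$ on the circle,
$$(D+\gamma I)^*(D+\gamma I)\succeq D^*D+\gamma^2I\succeq\kappa^{-1}H_C .$$
Hence $\|D\Theta\|_\infty\le\sqrt2$ and $\|\Theta\|_2^2\le2\kappa\Lambda_C$. Take $f=I$ and $g=0$ in (5), with $\Phi$ from Lemma 3. Then $\|Z\|_2\le(1+\sqrt2)\|\Phi\|_2+\|\Theta\|_2$, which gives the claim. ∎

*Proof of Theorem 3.* Write $S_\tau=\sum_{t=0}^{\tau-1}a^t$. Then
$$DS_\tau=I-a^\tau,\qquad\|S_\tau\|_\infty\le\tau,\qquad\|S_\tau\|_2^2\le n\tau. \tag{6}$$
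Take $f=S_{T_0}/T_0$ and $g=T_0^{-1}\sum_{j=0}^{T_0-1}S_j$. By (6), $f+Dg=I$, and
$$\|g\|_2^2\le2\Lambda,\qquad\|f\|_\infty\le1,\qquad\|f\|_2^2\le2\Lambda/T_0^2,\qquad\|Df\|_\infty\le2/T_0 .$$

Two facts about the weights will be used. First, Hermitian matrices satisfy $\operatorname{Tr}(UVUV)\le\operatorname{Tr}(U^2V^2)$. Taking $U=M_B^2$ and $V=F^*F$ gives, for any bounded $F$,
$$\|FM_B\|_4^4\le T_0^2\|F\|_\infty^2\|F\|_2^2+\Lambda\|F\|_\infty^4. \tag{7}$$
The same bound holds for $M_C$ and, by taking adjoints, for a weight on the left. In particular, $\|M_Bf\|_4$ and $\|fM_C\|_4$ are at most $(3\Lambda)^{1/4}$.

Second,
$$\|M_B\,Df\,M_C\|_\infty\le\sqrt5. \tag{8}$$
To prove this, fix a frequency and let $F=Df=fD$. Since $DD^*\preceq H_B$,
$$\|M_B^2F\|^2\le T_0^2\|F\|^2+\|H_B^{-1/2}Df\|^2\le5.$$
Likewise $\|FM_C^2\|^2\le5$, since $D^*D\preceq H_C$. Now $\|M_BFM_C\|^2$ is the spectral radius of $M_CF^*M_B^2FM_C$. This matrix is similar to $(FM_C^2)^*(M_B^2F)$, which has norm at most $5$. This proves (8).

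Put $L=\sigma^{-1}\log(2+\chi)$. Lemma 4, applied to the plant and to its dual, gives responses with
$$\|\Phi M_B^{-1}\|_4\lesssim L\Lambda^{1/4},\qquad\|M_C^{-1}\Theta\|_4\lesssim L\Lambda^{1/4}.$$
By Hölder's inequality, the second and third terms of (5) have norm $\lesssim L\Lambda^{1/2}$. The fourth satisfies
$$\|\Phi Df\Theta\|_2\le\|\Phi M_B^{-1}\|_4\,\|M_BDfM_C\|_\infty\,\|M_C^{-1}\Theta\|_4\lesssim L^2\Lambda^{1/2}.$$
Thus $J_c\lesssim L^4\Lambda$.

For the last assertion, apply Lemma 3 with $c=\infty$, and let $\Phi^x$ and $\Phi^u$ be the two blocks of $\Phi$. The equation $\Xi\Phi=I$ says that $\Phi^x_0=I$ and $\Phi^x_{t+1}=A\Phi^x_t+B\Phi^u_{t+1}$. The columns of $\Phi$ are therefore controlled trajectories starting at the coordinate vectors. Since $X$ gives the optimal regulator cost, $\operatorname{Tr}X\le\|\Phi\|_2^2\lesssim\Lambda$. Dually, $\operatorname{Tr}Y\lesssim\Lambda$. Theorem 1 now gives $J_\infty\lesssim\Lambda$. ∎

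### 4.2 Proofs of the Lemmas

*Proof of Lemma 2.* The matrices $N_B=(I+B^TB)^{-1/2}$ and $N_C=(I+CC^T)^{-1/2}$ are invertible block diagonal contractions. If $\hat Z$ satisfies (2) for the new plant, then $\operatorname{diag}(I,N_B)\,\hat Z\operatorname{diag}(I,N_C)$ satisfies (2) for the old one. Hence $J_c\le\hat J_c$.

At each frequency,
$$w^*H_B^{-1}w=\min\{|x|^2+|u|^2:Dx-Bu=w\}.$$
For a feasible pair, the input $\hat u=N_B^{-1}u$ satisfies $\hat B\hat u=Bu$ and
$$|\hat u|^2=|u|^2+|Dx-w|^2\le|u|^2+8|x|^2+2|w|^2.$$
Together with $\hat B\hat B^T\preceq BB^T$, this gives $H_B^{-1}\preceq\hat H_B^{-1}\preceq9H_B^{-1}+2I$. The same holds for $H_C$, and the bounds on $\hat\Lambda$ and $\hat\chi$ follow. Finally, the eigenvalues of $BB^T$ and $C^TC$ are mapped by $\lambda\mapsto\lambda/(1+\lambda)$, which does not increase condition numbers. ∎

The other two proofs share a building block. Assume $\|B\|\le1$ and write $H=H_B$, so that $0\prec H\preceq5I$ on the circle. For an integer $T\ge1$, define
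$$r_T(5\sin^2\phi)=\Big(\frac{\sin T\phi}{T\sin\phi}\Big)^2,\qquad q_T(\lambda)=\frac{1-r_T(\lambda)}{\lambda}.$$
The Fejér polynomial $r_T$ has degree $T-1$ and $r_T(0)=1$, so $q_T$ is also a polynomial. Moreover,
$$1-r_T=\frac2{T^2}\sum_{0\le j,k<T}\sin^2\big((j-k)\phi\big)\le2T^2\sin^2\phi.$$
It follows that, for $0<\lambda\le5$,
$$0\le r_T(\lambda)\le\min\Big(1,\frac5{T^2\lambda}\Big),\qquad\lambda\,q_T(\lambda)^2\le\min\Big(T^2,\frac1\lambda\Big). \tag{9}$$

Let $\ell=\lceil4/\sigma\rceil$, so that $4\le\ell\le5/\sigma$, and define
$$V_T=r_T(H)\,a^{\ell T},\qquad G_T=E_1S_{\ell T}+\Xi^\sim q_T(H)\,a^{\ell T}.$$
Since $\Xi\Xi^\sim=H$,
$$\Xi G_T=I-V_T. \tag{10}$$
The response $G_T$ waits for $\ell T$ steps and then applies an approximate least squares correction. The part of the disturbance that it leaves untreated is $V_T$.

By (1), both $r_T(H)$ and $\Xi^\sim q_T(H)$ lie in $\mathcal A_{-2T}$, and their lags lie in $[-T,T]$. Also $a^{\ell T}\in\mathcal A_{4T}$. Hence $V_T$ and $G_T$ are polynomials in $z^{-1}$, with $G_T\in\mathcal A_0$. Both $V_T$ and the lower block of $G_T$ lie in $\mathcal A_2$. From (9),
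$$\|V_T\|_\infty\le1,\qquad\|\Xi^\sim q_T(H)\|_\infty\le T,\qquad\|\Xi^\sim q_T(H)\|_2^2\le\Lambda_B. \tag{11}$$

*Proof of Lemma 3.* The building blocks are applied in series. Let
$$R_0=I,\qquad R_k=V_{2^k}R_{k-1},\qquad\Phi_k=G_{2^k}R_{k-1}.$$
By (10), $\Xi\sum_{k=1}^N\Phi_k=I-R_N$. By (9) and (11), some $N\ge1$ has $\|R_N\|_\infty\le1/2$. Then
$$\Phi=\Big(\sum_{k=1}^N\Phi_k\Big)(I-R_N)^{-1}$$
is a control response, and $\|\Phi\|_2\le2\|\sum_k\Phi_k\|_2$.

Put $s_k=2^{k+1}-2$. The lags of $R_k$ lie in $[(\ell-1)s_k,(\ell+1)s_k]$, so those of $\Phi_k$ lie in $[(\ell-1)s_{k-1},(\ell+1)s_k]$. Since $s_{k+1}>2s_k$ and $\ell\ge4$, terms whose indices differ by at least two have disjoint lags and are orthogonal. Separating odd and even indices gives
$$\|\Phi\|_2^2\le8\sum_k\|\Phi_k\|_2^2 .$$

For a constant matrix $F$, contractivity gives $\|S_\tau F\|_2\le\sqrt\tau\|F\|_2$. The polynomial $R_{k-1}$ has at most $2^{k+1}$ nonzero coefficients. The triangle and Cauchy–Schwarz inequalities therefore yield
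$$\|S_{\ell2^k}R_{k-1}\|_2^2\le2\ell\,4^k\|R_{k-1}\|_2^2.$$
Also $\|R_{k-1}\|_2\le\|r_{2^{k-1}}(H)\|_2$, because all the other factors of $R_{k-1}$ are contractions. This includes $k=1$, since $r_1=1$. With (11), it follows that
$$\|\Phi_k\|_2^2\lesssim\ell\,4^k\|r_{2^{k-1}}(H)\|_2^2.$$

For $0<\lambda\le5$, the first bound in (9) gives
$$\sum_{j\ge0}4^jr_{2^j}(\lambda)^2\le\sum_{4^j\le5/\lambda}4^j+\frac{25}{\lambda^2}\sum_{4^j>5/\lambda}4^{-j}\le\frac{14}\lambda .$$
Summing over the eigenvalues of $H$ and integrating over frequency shows that $\|\Phi\|_2^2\lesssim\ell\Lambda_B$. ∎

*Proof of Lemma 4.* Here the building blocks are applied in parallel, inside a single feedback loop. Let $T_k=2^kT_0$, and let $N\ge0$ be the least integer with $T_N\ge4T_*$. Since $T_*/T_0\le\chi$, it follows that $N+1\lesssim\log(2+\chi)$. Define
$$G=\sum_{k=0}^N\frac{G_{T_k}}{T_k},\qquad W=\Xi G=\sum_{k=0}^N\frac{I-V_{T_k}}{T_k}.$$

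First, the Hermitian part $\operatorname{Re}W$ will be bounded below on the circle. Every square matrix $V$ satisfies
$$2\operatorname{Re}(I-V)=I-VV^*+(I-V)(I-V)^*.$$
Since $V_TV_T^*\preceq r_T(H)^2$,
$$\operatorname{Re}W\succeq\sum_{k=0}^N\frac{I-r_{T_k}(H)^2}{2T_k}.$$
The right side is a function of $H$, and each of its terms is positive semidefinite. Let $\lambda$ be an eigenvalue of $H$. Because $\lambda^{-1/2}\le T_*$, there is a least $k\le N$ with $T_k\ge4\lambda^{-1/2}$. For this $k$,
$$r_{T_k}(\lambda)\le\frac5{16},\qquad T_k\le\max(T_0,8\lambda^{-1/2})\le8(T_0^2+\lambda^{-1})^{1/2}.$$
Keeping only this term for each eigenvalue gives
$$\operatorname{Re}W\succeq\tfrac1{20}M_B^{-2}. \tag{12}$$

The matrix $W$ is a polynomial in $z^{-1}$. By the minimum principle for harmonic functions, $\operatorname{Re}W$ is positive definite for all $|z|\ge1$, including infinity. Thus $W^{-1}$ is stable. Also, $W$ is a positive multiple of $I-V$ for some $V\in\mathcal A_2$, so $W^{-1}\in\mathcal A_0$. Consequently $\Phi=GW^{-1}$ is a control response.

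By (12), $\|(M_BWM_B)^{-1}\|_\infty\le20$. Hence
$$\|\Phi M_B^{-1}\|_4=\|GM_B\,(M_BWM_B)^{-1}\|_4\le20\|GM_B\|_4 .$$
From (6), (11) and $nT_0\le2\Lambda$,
$$\Big\|\frac{G_{T_k}}{T_k}\Big\|_\infty\le\ell+1,\qquad\Big\|\frac{G_{T_k}}{T_k}\Big\|_2\le\sqrt{\frac{n\ell}{T_k}}+\frac{\sqrt\Lambda}{T_k}\lesssim\frac{\ell\sqrt\Lambda}{T_0}.$$
Applying (7) to each term of $G$ gives $\|GM_B\|_4\lesssim(N+1)\,\ell\,\Lambda^{1/4}$, as required. ∎

## 5 Examples

The first two examples show that neither the speed margin nor contractivity can be dropped. The third has a bounded ratio even though its controllability and observability margins tend to zero.

### 5.1 A Transport Chain

Take a path of $n$ scalar nodes with $B=C=I$. Let $Ae_i=e_{i+1}$ for $i<n$, and let $Ae_n=0$. For $c=\infty$, the matrix
$$Z=\begin{bmatrix}I+a&-a^2\\-a^2&-a^2D\end{bmatrix}$$
satisfies (2), so $J_\infty\le6n$.

For finite $c$, Equation (3) gives $Z_{11}-D^{-1}\in\mathcal A_2$. The $(j+t,j)$ entry of $Z_{11}$ at lag $t$ therefore equals $1$ whenever $t<2+t/c$, that is, whenever $t<2/\sigma$. There are $n-t$ such entries at lag $t<n$. Summing over $t$ gives
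$$\frac{J_c}{J_\infty}\ge\frac1{12}\min\Big(n,\frac2\sigma\Big).$$
Together with Theorem 2, this shows that the worst-case ratio over plants with $\kappa=1$ has exact order $c/(c-1)$. At $c=1$ the problem is still convex, but the ratio grows at least linearly in $n$.

### 5.2 A Slightly Expansive Plant

Fix $\alpha\in(1,2]$ and a finite speed $c$. On a path of $m$ nodes, give node $i$ two states $\xi_i^-$ and $\xi_i^+$. Group the states as
$$\mathcal G_0=\{\xi_1^-\},\qquad\mathcal G_i=\{\xi_i^+,\xi_{i+1}^-\}\quad(0<i<m),\qquad\mathcal G_m=\{\xi_m^+\}.$$
Let $\Pi$ average within each group, and take $A=\alpha\Pi$ and $C=I$. Then $\|A\|=\alpha$. The input $u_i$ of node $i$ is added to $\xi_i^+$ and subtracted from $\xi_i^-$. Node $1$ has one more input, $u_0$, which is added to $\xi_1^-$.

Let $(Fx)_i$ be the sum of $x$ over $\mathcal G_i\cup\dots\cup\mathcal G_m$. Then $\|F\|\le2m$ and $\Pi BF=\Pi$. Consider the centralized controller
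$$u=-FA\hat x,\qquad\hat x(t+1)=Ay(t)+Bu(t).$$
It is stabilizing, since $(A-BFA)^2=0$ and the error $e=x-\hat x$ obeys $e(t+1)=w(t)-Av(t)$. Moreover, $Ax(t+1)=A\big(Ae(t)+w(t)\big)$. Under unit white noise, $Ax$ and $A\hat x$ thus have mean square $O(m)$. It follows that $J_\infty\lesssim m^3$.

In each step, the sum of all states is multiplied by $\alpha$, and $u_0$ is the only input that affects it. Consider the column of $Z$ for a disturbance at node $m$. Since $Z_{21}\in\mathcal A_2$, the input $u_0$ vanishes through lag $t=\lceil(m-1)/c\rceil$. At that lag, the $2m$ states sum to $\alpha^t$. Hence
$$J_c\ge\frac{\alpha^{2(m-1)/c}}{2m}.$$
The ratio $J_c/J_\infty$ grows exponentially with $m$. For $\alpha=1$ and $c>1$, Theorem 2 bounds it independently of $m$.

### 5.3 A Lossless Ring

Let $A$ be the cyclic shift on $n\ge3$ nodes. Place a single actuator at node $1$ and a single sensor at any node, both with unit gain. On the circle,
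$$\eta^*H_B\eta=|\eta_1|^2+\sum_i|\eta_i-z\eta_{i+1}|^2.$$
The Cauchy–Schwarz inequality gives $|\eta_i|^2\le n\,\eta^*H_B\eta$. The same holds for $H_C$, so $T_*\le n$.

The test vector $\eta_{1+k}=z^{-k}\min(k,n-k)$ shows that $H_B$ has an eigenvalue $\lesssim n^{-2}$ at every frequency, and the same is true of $H_C$. Hence $n^2\lesssim\Lambda$ and $\chi\lesssim1$. Theorem 3 gives $J_c\lesssim\sigma^{-4}J_\infty$ for every $n$.

## 6 Conclusion

For dissipative networks with uniformly weighted states and disturbances, any fixed speed advantage over the plant limits the cost of communication delays. The loss is a constant factor when sensing or actuation is complete and of comparable strength. For general output feedback it is at most polylogarithmic. The examples show that both thresholds, $c=1$ and $\|A\|=1$, are exact.

The logarithm in Theorem 3 enters through Lemma 4, which is needed only to bound the product of the control and estimation responses. Theorem 1 shows that this interaction costs only a constant factor in the centralized case. It remains open whether the same is true at finite communication speed.
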